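\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Ia}{\hat{\mathbb{I}}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\OCP}{\mathrm{OCP}}
\DeclareMathOperator{\meas}{meas}

\title{Globally Convergent Homotopies for Discrete-Time\\ Optimal Control: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability-one homotopy joins almost every initial guess to a Karush--Kuhn--Tucker (KKT) point by a smooth curve. Esterhuizen, Fla{\ss}kamp, Hoffmann and Worthmann proved that such curves exist for discrete-time optimal control problems with nonconvex constraints. We give a short, self-contained proof of their theorem. The curves are trajectories of a volume-preserving flow, so almost none of them can be trapped. A single scalar product then bounds the multipliers. The proof needs no Sard theorem, no classification of one-dimensional manifolds and no theorem of the alternative. An example shows that the KKT point reached need not be a local minimiser.
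\end{abstract}

\noindent\textbf{Key words.} probability-one homotopy, optimal control, KKT conditions, volume-preserving flow

\smallskip
\noindent\textbf{MSC codes.} 49M99, 65H20, 90C30, 93C55

\section{Introduction}

One way to steer a system around obstacles is to shrink the obstacles away and then let them grow back as a parameter $\lambda$ runs from $0$ to $1$. The optimality conditions, suitably perturbed, become a system of equations whose zero curve is followed numerically. This works if the curve is smooth, does not return to $\lambda=0$, is not trapped on the way, and stays bounded.

Esterhuizen, Fla{\ss}kamp, Hoffmann and Worthmann \cite{EFHW}, building on Watson \cite{Watson}, gave conditions under which all of this holds for almost every starting point. They treat first a nonlinear program (NLP), \cite[Prop.~3.3]{EFHW}, and then, as their main result, a discrete-time optimal control problem (OCP), \cite[Prop.~4.1]{EFHW}. We reprove both results for the same homotopy, with no additional assumption. There are three simplifications.

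First, the zero curve is obtained in \cite{EFHW} from two quoted results: the parametrised Sard theorem for $C^2$ maps, and a path lemma that rests on the classification of one-dimensional manifolds. We obtain the curve by solving a differential equation. The chain rule shows that the map from time and parameter to position has Jacobian determinant one, and this fact replaces both results.

Second, the multipliers are bounded in \cite{EFHW} by separate arguments for $\lambda\to0$ and for other limits of $\lambda$. These involve auxiliary limiting multipliers, Gordan's theorem and parts of three proofs from \cite{Watson}. We multiply the stationarity equation by one test vector.

Third, one factorisation replaces both the case analysis of the complementarity function and the appeal to Mangasarian's equivalence theorem \cite{Mangasarian}.

A word on terminology is needed. In \cite[Sec.~3.1]{EFHW} the symbol $(\bu^\star,\bmu^\star)$ is defined to be a pair satisfying the KKT conditions at $\lambda=1$. The two propositions call this pair a ``local solution'', and the KKT conditions are what their proofs establish. We say \emph{KKT pair}. With ``local solution'' read as ``local minimiser'' the propositions would be false, as Section~\ref{sec:example} shows.

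\subsection{Outline}

Subsection~\ref{sec:related} discusses earlier work. Section~\ref{sec:eq} contains the volume argument for a general system of equations. Section~\ref{sec:nlp} applies it to nonlinear programs, and Section~\ref{sec:ocp} deduces the main result. Section~\ref{sec:example} gives the example and Section~\ref{sec:conclusion} concludes.

\subsection{Related work on zero curves and their boundedness}\label{sec:related}

Following a generic level curve of a map goes back to Kellogg, Li and Yorke \cite{KLY}, and the probability-one framework to Chow, Mallet-Paret and Yorke \cite{CMY}. The homotopy below comes from \cite{Watson} and uses a complementarity function from \cite{Mangasarian}. Sard's theorem underlies this theory, including recent work such as \cite{OYZB}.

Describing homotopy paths by a vector field of signed minors is classical, see Zangwill and Garcia \cite{ZG}. That such fields preserve volume is familiar from Nambu mechanics \cite{Nambu}. That a volume-preserving flow captures almost no incoming orbit is the principle behind Poincar\'e's recurrence theorem and Schwarzschild's capture theorem; see \cite{FK} for a modern argument of a related kind. We combine these ideas in place of Sard's theorem, and are not aware that this has been done before for probability-one homotopies.

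The link between the Mangasarian--Fromovitz condition and bounded multipliers is due to Gauvin \cite{Gauvin}. The convexity inequality that we use at $\lambda=0$ is the one used in \cite{EFHW}, where it is attributed to \cite{Watson}. It plays the part of the normal cone condition of \cite{FLY}. We use it to supply a Mangasarian--Fromovitz direction, so that one estimate covers every $\lambda$.

\subsection*{Notation}

We write $\nabla$ for the Jacobian, so gradients are rows, and $\meas$ for Lebesgue measure. Inequalities between vectors hold entry by entry. As usual, a $C^k$ function on $[0,1]\times\R^r$ is the restriction of a $C^k$ function on $\R\times\R^r$; we fix such an extension.

Besides the implicit function theorem and Tonelli's theorem, we use two textbook facts. A $C^1$ vector field has unique maximal solutions, which form a $C^1$ function of time and initial value on an open domain. An injective $C^1$ map on an open set, with Jacobian determinant one, preserves Lebesgue measure.

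\section{Preliminaries: Zero curves for systems of equations}\label{sec:eq}

Let $\Omega=(-\infty,1)\times\R^\nu$, with points $w=(\lambda,z)$, and let $\Psi:\Omega\to\R^\nu$ be $C^2$. Define a vector field $V$ on $\Omega$ by
\begin{equation}\label{eq:V}
\xi^\top V(w)=\det\begin{pmatrix}\xi^\top\\ \nabla\Psi(w)\end{pmatrix}\qquad\text{for all }\xi\in\R^{\nu+1}.
\end{equation}
The entries of $V$ are the signed maximal minors of $\nabla\Psi$. Hence $V$ is $C^1$, its first entry is $\det\nabla_z\Psi$, and $\nabla\Psi$ has rank $\nu$ wherever $V\neq0$. Taking the rows of $\nabla\Psi$ for $\xi^\top$ gives $\nabla\Psi\,V=0$.

\begin{lemma}\label{lem:path}
Let $A\subset\R^\nu$ be open. Suppose that for each $a\in A$ the equation $\Psi(0,z)=a$ has exactly one solution $z_a$, and that $\det\nabla_z\Psi(0,z_a)>0$. Let $w(\cdot,a):[0,T_a)\to\Omega$ be the maximal forward solution of
\[
\dot w=V(w),\qquad w(0)=(0,z_a).
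\]
Then the following hold for almost every $a\in A$.
\begin{enumerate}
\item The solution is injective, has nonzero velocity, and lies in $Z_a:=\{w\in\Omega:\Psi(w)=a,\ \lambda\ge0\}$.
\item It has no limit point in $\Omega$ as $t\to T_a$.
\item Its image is an embedded $C^1$ curve that is open and closed in $Z_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Point 1} holds for every $a\in A$. Since $\nabla\Psi\,V=0$, we have
\begin{equation}\label{eq:level}
\Psi(w(t,a))=a.
\end{equation}
So whenever $\lambda(t)=0$ the solution is at $(0,z_a)$, where $\dot\lambda>0$. A function on an interval with positive derivative at each of its zeros has at most one zero. Thus $\lambda(t)>0$ for $t>0$. If $w(t,a)=w(t',a)$ with $t>t'$, uniqueness gives $w(t-t',a)=w(0,a)$, which we have just excluded. The velocity never vanishes, since the solution would then be constant.

\textbf{Point 2.} By the implicit function theorem $z_a$ is $C^1$ in $a$. So $w$ is $C^1$ on the open set $D=\{(t,a):a\in A,\ 0<t<T_a\}$. It is injective there by \eqref{eq:level} and Point~1. Its Jacobian is $\nabla w=(V\ \ \nabla_aw)$, and differentiating \eqref{eq:level} gives
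\[
\begin{pmatrix}V^\top\\ \nabla\Psi\end{pmatrix}\nabla w
=\begin{pmatrix}\|V\|^2&V^\top\nabla_aw\\ 0&\mathbf I_\nu\end{pmatrix}.
\]
By \eqref{eq:V} the first factor has determinant $\|V\|^2\ne0$. Therefore $\det\nabla w=1$, and $w$ preserves measure. For the ball $B_R\subset\R^{\nu+1}$ of radius $R\in\mathbb N$ about the origin we get
\[
\int_A\meas\{t\in(0,T_a):w(t,a)\in B_R\}\,da=\meas\big(w(D)\cap B_R\big)<\infty .
\]
Hence, for almost every $a$, the solution spends a finite total time in every ball.

Fix such an $a$, and suppose that $w(t_k,a)\to\hat w\in\Omega$ with $t_k\to T_a$. Since $V$ is bounded near $\hat w$, there is a $\delta>0$ such that, for large $k$, the solution exists on $[t_k,t_k+\delta]$ and stays within distance $1$ of $\hat w$ there. Then $T_a=\infty$ and the solution spends infinite time in one ball, a contradiction.

\textbf{Point 3.} By Points 1 and 2 the solution is a proper injective immersion into $\Omega$, so its image is embedded and closed. Near each point of the image, $\Psi^{-1}(a)$ is a single $C^1$ arc by the implicit function theorem. The solution runs along this arc with nonzero velocity, and at $t=0$ it covers the half on which $\lambda\ge0$. So the image is open in $Z_a$.
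\end{proof}

\section{Global convergence: Nonlinear programs}\label{sec:nlp}

We first recall the homotopy, then bound its zero set, and then apply Lemma~\ref{lem:path}.

\subsection{The KKT conditions and the homotopy}

For $J:\R^r\to\R$ and $G:[0,1]\times\R^r\to\R^s$, consider
\[
\NLP^\lambda:\qquad \min_{\bu\in\R^r}J(\bu)\quad\text{subject to}\quad G(\lambda,\bu)\le0 .
\]
Put $F(\lambda,\bu,\bmu)=\nabla J(\bu)^\top+\nabla_\bu G(\lambda,\bu)^\top\bmu$. A \emph{KKT pair} of $\NLP^1$ is a pair $(\bu,\bmu)$ with
\[
F(1,\bu,\bmu)=0,\qquad G(1,\bu)\le0,\qquad\bmu\ge0,\qquad\bmu^\top G(1,\bu)=0 .
\]
Given a nonempty open set $U^0\subset\R^r$, the parameters of the homotopy range over the open set
\[
A=\{a=(\bu^0,b^0,c^0)\in U^0\times\R^s_{>0}\times\R^s_{>0}:G(0,\bu^0)<b^0\}.
\]
With the $C^2$ function $\varphi(\mu,y)=\mu^3+y^3-|\mu-y|^3$ and the slacks $y_i=(1-\lambda)b_i^0-G_i(\lambda,\bu)$, the homotopy of \cite{EFHW} is
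\begin{equation}\label{eq:rho}
\rho_a(\lambda,\bu,\bmu)=\begin{pmatrix}\lambda F(\lambda,\bu,\bmu)+(1-\lambda)(\bu-\bu^0)\\[2pt]
\big(\varphi(\mu_i,y_i)-(1-\lambda)c_i^0\big)_{i=1}^s\end{pmatrix}.
\end{equation}
Let $\gamma_a$ be its zero set in $[0,1)\times\R^r\times\R^s$.

\begin{lemma}\label{lem:phi}
If $\varphi(\mu,y)>0$, then $\mu>0$, $y>0$ and $\mu^2y\le\varphi(\mu,y)$. For $y,c>0$ the equation $\varphi(\mu,y)=c$ has exactly one solution $\mu$, and $\partial_\mu\varphi>0$ there.
\end{lemma}

\begin{proof}
With $\alpha=\min(\mu,y)$ and $\beta=\max(\mu,y)$,
\[
\varphi=\alpha^3+\beta^3-(\beta-\alpha)^3=\alpha\,(3\beta^2-3\alpha\beta+2\alpha^2).
\]
The last factor is at least $\beta^2$. So $\varphi>0$ implies $\alpha>0$, and $\alpha>0$ implies $\varphi\ge\alpha\beta^2\ge\mu^2y$. For $\mu,y>0$ we have $\partial_\mu\varphi=3\mu|\mu|-3(\mu-y)|\mu-y|>0$. Thus $\varphi(\cdot,y)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$.
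\end{proof}

It follows that $\gamma_a$ has exactly one point with $\lambda=0$, which we write $(0,\bu^0,\bmu^0)$, and that
\begin{equation}\label{eq:comp}
\mu_i>0,\qquad y_i>0,\qquad\mu_i^2\,y_i\le(1-\lambda)c_i^0\qquad\text{on }\gamma_a,\quad i=1,\dots,s.
\end{equation}

\subsection{Assumptions and boundedness}

Call $G_i$ \emph{convex} if $G_i(\lambda,\cdot)$ is convex for every $\lambda\in[0,1]$, and \emph{nonconvex} otherwise. The assumptions of \cite{EFHW}, with their original labels, are as follows.
\begin{itemize}
\item[\textbf{(A1)}] $J,G\in C^3$.
\item[\textbf{(A2)}] Every nonconvex $G_i$ satisfies $G_i(0,\cdot)\le0$ on $\R^r$.
\item[\textbf{(A3)}] The sets $S(\lambda,b^0)=\{\bu:G(\lambda,\bu)\le(1-\lambda)b^0\}$, $\lambda\in[0,1]$, are nonempty and have bounded union.
\item[\textbf{(A4)}] Whenever $(\hat\lambda,\hat\bu)$ is a limit point of $(\lambda,\bu)$ along $\gamma_a$, some $d\in\R^r$ satisfies $\nabla_\bu G_i(\hat\lambda,\hat\bu)d>0$ for all $i$ in $\Ia:=\{i:G_i(\hat\lambda,\hat\bu)=(1-\hat\lambda)b_i^0\}$.
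\item[\textbf{(A5)}] Each local solution of $\NLP^1$ satisfies a constraint qualification.
\item[\textbf{(A6)}] $\nabla\rho_a$ has rank $r+s$ at the limit point $(1,\bu^\star,\bmu^\star)$ of the zero curve.
\end{itemize}
Assumptions (A3), (A4) and (A6) refer to the chosen $a$. We will not need (A5).

\begin{lemma}\label{lem:bound}
If $a\in A$ and (A1)--(A4) hold, then $\gamma_a$ is bounded.
\end{lemma}

\begin{proof}
By \eqref{eq:comp} and (A3), $\bu$ is bounded on $\gamma_a$. Suppose that $(\lambda^k,\bu^k,\bmu^k)\in\gamma_a$, $k\ge1$, and $\|\bmu^k\|\to\infty$. We may assume that $\lambda^k>0$ and $(\lambda^k,\bu^k)\to(\hat\lambda,\hat\bu)$. For $i\notin\Ia$ the slack $y_i$ has a positive limit, so $\mu_i^k$ is bounded by \eqref{eq:comp}. Hence $\sum_{i\in\Ia}\mu_i^k\to\infty$.

We choose test vectors $d^k\to d$ with $\nabla_\bu G_i(\hat\lambda,\hat\bu)d>0$ for all $i\in\Ia$. If $\hat\lambda>0$, take $d^k=d$ from (A4). If $\hat\lambda=0$, take $d^k=\bu^k-\bu^0$. In this case each $i\in\Ia$ has $G_i(0,\hat\bu)=b_i^0>0$, so $G_i$ is convex by (A2), and indeed
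\[
\nabla_\bu G_i(0,\hat\bu)(\hat\bu-\bu^0)\ge G_i(0,\hat\bu)-G_i(0,\bu^0)=b_i^0-G_i(0,\bu^0)>0 .
\]
The scalar product of the first block of $\rho_a=0$ with $d^k/\lambda^k$ reads
\[
\nabla J(\bu^k)d^k+\sum_{i=1}^s\mu_i^k\,\nabla_\bu G_i(\lambda^k,\bu^k)d^k=-\frac{1-\lambda^k}{\lambda^k}\,(\bu^k-\bu^0)^\top d^k .
\]
The left side tends to $+\infty$, because the sum over $\Ia$ does and the other terms are bounded. The right side is bounded if $\hat\lambda>0$ and nonpositive if $\hat\lambda=0$. This is a contradiction.
\end{proof}

\subsection{Convergence of the homotopy}

\begin{proposition}[{\cite[Prop.~3.3]{EFHW}}]\label{prop:nlp}
Assume (A1). For almost every $a\in A$ the following hold.
\begin{enumerate}
\item The component $\Gamma_a$ of $\gamma_a$ containing its unique point $(0,\bu^0,\bmu^0)$ with $\lambda=0$ is an embedded half-open $C^1$ arc starting at that point, and is open in $\gamma_a$. In particular, it is the only zero curve leaving that point, has no self-intersection or bifurcation, and meets no other component.
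\item If (A2)--(A4) hold, then $\Gamma_a$ has a limit point $(1,\bu^\star,\bmu^\star)$, and at every such point $(\bu^\star,\bmu^\star)$ is a KKT pair of $\NLP^1$.
\item If (A6) also holds at one such point, then $\Gamma_a$ has finite arc length.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Point 1.} We solve $\rho_a=0$ for the parameter $a$. For $\lambda<1$ and $z=(\bu,b,\bmu)\in\R^{r+2s}$, let
\[
\Psi(\lambda,z)=\left(\bu+\frac{\lambda F(\lambda,\bu,\bmu)}{1-\lambda},\quad b,\quad
\Big(\frac{\varphi\big(\mu_i,(1-\lambda)b_i-G_i(\lambda,\bu)\big)}{1-\lambda}\Big)_{i=1}^s\right).
\]
This map is $C^2$, and $\Psi(\lambda,z)=a$ if and only if $b=b^0$ and $\rho_a(\lambda,\bu,\bmu)=0$. Deleting the constant coordinate $b$ thus identifies $Z_a$ with $\gamma_a$. The only solution of $\Psi(0,z)=a$ is $(\bu^0,b^0,\bmu^0)$. There $\nabla_z\Psi$ is lower triangular, and its diagonal consists of ones and the numbers $\partial_\mu\varphi(\mu_i^0,y_i)$, which are positive by Lemma~\ref{lem:phi}. So Lemma~\ref{lem:path} applies. It gives Point~1 and an injective $C^1$ parametrisation $w:[0,T_a)\to\Gamma_a$.

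\textbf{Point 2.} By Lemma~\ref{lem:bound}, $w(t)$ has a limit point as $t\to T_a$. By Lemma~\ref{lem:path}, this point has $\lambda=1$. At any limit point $w^\star=(1,\bu^\star,\bmu^\star)$, passing to the limit in the first block of \eqref{eq:rho} and in \eqref{eq:comp} gives
\[
F(1,\bu^\star,\bmu^\star)=0,\qquad\bmu^\star\ge0,\qquad G(1,\bu^\star)\le0,\qquad(\mu_i^\star)^2G_i(1,\bu^\star)=0\quad\text{for all }i.
\]
These are the KKT conditions.

\textbf{Point 3.} Formula \eqref{eq:rho} defines a $C^2$ map on all of $\R^{1+r+s}$. By (A6) and the implicit function theorem, $w^\star$ has a neighbourhood in the zero set of this map that is a compact $C^1$ arc $I$, whose relative boundary consists of its two end points. Being injective, $w$ avoids these two points after some time $t_0$. It meets $I$ after $t_0$, since it accumulates at $w^\star$. By connectedness, $w((t_0,T_a))\subset I$. So $\Gamma_a$ is covered by the arcs $w([0,t_0])$ and $I$, both of finite length.
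\end{proof}

\section{Global convergence: Discrete-time optimal control}\label{sec:ocp}

With states $x_k\in\R^n$, controls $u_k\in\R^m$ and a fixed initial state $x_0$, consider
\[
\OCP^\lambda:\quad\left\{
\begin{aligned}
&\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+J_N(x_N)\quad\text{subject to}\\
&x_{k+1}=f(x_k,u_k),\quad g(\lambda,x_{k+1})\le0,\quad h(\lambda,u_k)\le0,\quad k=0,\dots,N-1,
\end{aligned}\right.
\]
where $g$ and $h$ take values in $\R^p$ and $\R^q$. The dynamics make each $x_k$ a function of $\bu=(u_0,\dots,u_{N-1})$. Let $J(\bu)$ be the cost and let $G(\lambda,\bu)$ list all the constraint functions. This gives an $\NLP^\lambda$ with $r=Nm$ and $s=N(p+q)$. We take $U^0=\R^r$. The assumptions of \cite{EFHW} on the control problem are:
\begin{itemize}
\item[\textbf{(A1$'$)}] $f,g,h,\ell,J_N\in C^3$.
\item[\textbf{(A2$'$)}] $\OCP^1$ has a feasible control $\bar\bu$.
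\item[\textbf{(A3$'$)}] $\{v\in\R^m:h(\lambda,v)\le0\}$ is bounded for each $\lambda\in[0,1]$.
\item[\textbf{(A4$'$)}] $G(\lambda,\bu)$ is nondecreasing in $\lambda\in[0,1]$ for each $\bu$.
\end{itemize}

\begin{proposition}[{\cite[Prop.~4.1]{EFHW}}]\label{prop:ocp}
Assume (A1$'$). For almost every $a\in A$, a unique zero curve $\Gamma_a$ leaves $(0,\bu^0,\bmu^0)$, and it has the properties in Point~1 of Proposition~\ref{prop:nlp}. If (A2$'$)--(A4$'$), (A2) and (A4) hold, then $\Gamma_a$ has a limit point $(1,\bu^\star,\bmu^\star)$, and $(\bu^\star,\bmu^\star)$ is a KKT pair of $\OCP^1$. If (A6) also holds, then $\Gamma_a$ has finite arc length.
\end{proposition}

\begin{proof}
The chain rule gives (A1), so by Proposition~\ref{prop:nlp} it suffices to check (A3). By (A2$'$) and (A4$'$), every $S(\lambda,b^0)$ contains $\bar\bu$. Let
\[
\psi(\bu)=\max\{0,G_1(0,\bu),\dots,G_s(0,\bu)\}.
\]
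By (A2) the nonconvex constraints can be omitted from the maximum, so $\psi$ is convex. Its zero set contains $\bar\bu$ and is bounded by (A3$'$). So $\psi$ has a minimum $\varepsilon>0$ on some sphere $\|\bu-\bar\bu\|=R$, and convexity gives $\psi(\bu)\ge\varepsilon\|\bu-\bar\bu\|/R$ outside that sphere. On the other hand, (A4$'$) gives $\psi\le\max_ib_i^0$ on every $S(\lambda,b^0)$. The union of these sets is therefore bounded.
\end{proof}

\subsection*{Comments on Proposition~\ref{prop:ocp}}

Only $\Gamma_a$ has to be bounded. The proof of Lemma~\ref{lem:bound} therefore needs (A4) only at limit points along $\Gamma_a$ with $\hat\lambda>0$.

Assumption (A3$'$) bounds the set where $h\le0$, whereas (A3) concerns the larger set where the constraints are relaxed by $(1-\lambda)b^0$. The passage from one to the other is stated without argument in \cite{EFHW}. The convex function $\psi$ supplies it.

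\section{An example: The limit need not be a minimiser}\label{sec:example}

Take $N=n=m=p=q=1$ and
\[
f=0,\qquad J_N=0,\qquad\ell(x,u)=e^{u^3},\qquad g=-1,\qquad h(\lambda,u)=u^2-1 .
\]
Then $J(u)=e^{u^3}$ and $G=(-1,\,u^2-1)^\top$. Assumptions (A1$'$)--(A4$'$) are clear, and (A2) holds because both constraints are convex. The set $\Ia$ can contain only the second index, and then $\hat u^2\ge1$. So (A4) holds with $d=\hat u$, and (A5) holds with the linear independence constraint qualification.

Let $u^0>0$. The first equation of $\rho_a=0$ is
\[
\lambda u\,(3ue^{u^3}+2\mu_2)+(1-\lambda)(u-u^0)=0 .
\]
It has no solution with $u=0$ and $\lambda<1$, so $u>0$ on $\Gamma_a$. A limit point at $\lambda=1$ has $u^\star\ge0$ and $\mu_2^\star\ge0$, and the same equation forces $u^\star=0$. Complementarity gives $\bmu^\star=0$. At this point the Jacobian of $\rho_a$ with respect to $(\lambda,\mu_1,\mu_2)$ is lower triangular with diagonal $(u^0,3,3)$, so (A6) holds as well.

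However, $J$ is strictly increasing and $0$ is an interior point of the feasible set $[-1,1]$. So all the assumptions hold on an open set of parameters for which the limit is not a local minimiser.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{EFHW} follows from two short computations. The identity $\det\nabla w=1$ shows that almost every zero curve leaves each compact subset of $\{\lambda<1\}$. One scalar product shows that it can do so only by approaching $\lambda=1$. Unlike Sard's theorem, the volume argument gives no information about the remaining components of the zero set, but the theorem needs none. Lemma~\ref{lem:path} is not tied to optimisation, and may be useful for other homotopies that can be solved for their parameter.

\end{document}
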